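# A Counting Proof of Boos's Rate for the Distance Between Distribution Function Estimators

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $F_n$ be the empirical distribution function of an independent sample from a Lipschitz distribution function, and let $\hat F_n$ be a kernel version with possibly random bandwidth $b_n$. For compactly supported kernels, Boos showed that $a_n\|\hat F_n-F_n\|_\infty\to0$ almost surely whenever $a_nb_n\to0$ and $nb_n/\log n\to\infty$ almost surely. We prove this using one union bound and the Borel–Cantelli lemma. The kernel needs only a finite first moment. We also show that Boos's companion theorem for twice differentiable distributions fails as stated in his report, and we prove it under one more rate condition, which is automatic for $a_n=n^{1/2}$.

## 1. Introduction

Smoothing each jump of $F_n(x)=n^{-1}\sum_{i=1}^n I(X_i\le x)$ with a distribution function $K$, at a bandwidth $b_n>0$, produces the estimator

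$$\hat F_n(x)=\frac1n\sum_{i=1}^n K\Big(\frac{x-X_i}{b_n}\Big). \tag{1.1}$$

The main result of Boos (Mimeo Series No. 1390, Theorem 1) concerns independent observations from a Lipschitz $F$ and a compactly supported $K$. It states that, with probability one (wp1),

$$a_n\|\hat F_n-F_n\|_\infty\to0 \tag{1.2}$$

if $a_nb_n\to0$ and $nb_n/\log n\to\infty$ wp1. This note gives a short proof from first principles.

Boos splits $\hat F_n-F_n$ into a bias term and an average of increments of $F_n-F$. For the increments he quotes an oscillation theorem of Serfling (1981), which extends Sen and Ghosh (1971). Sharp oscillation results are due to Stute (1982) and Mason, Shorack and Wellner (1983). Later studies of $\hat F_n$ include Fernholz (1991), Giné and Nickl (2009), and Mason and Swanepoel (2013). The shortest arguments we know for controlling these increments are of two kinds. One combines Bernstein's inequality with a grid and interpolation, as in Bahadur (1966). The other uses symmetrization, shatter coefficients and a sub-Gaussian bound, as in Portier (2026).

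Neither is needed for Boos's theorem, because it is unnecessary to compare $F_n$ with $F$. It suffices that no short interval holds too many observations, and this follows by counting subsets of the sample. The count is the familiar one for the fullest bin when balls are thrown into bins (Mitzenmacher and Upfal 2005, Section 5.2). We apply it to windows anchored at observations, as is done for scan statistics (Glaz, Naus and Wallenstein 2001). A related idea appears in Zieliński (2007), who keeps $\hat F_n$ close to $F_n$ by taking the smallest spacing as the bandwidth. For independent samples, our intermediate inequality (2.3) is known up to constants; it follows, for instance, from Corollary 2 of Portier (2026). Our contribution is the direct route to (1.2).

Section 2 gives this proof and then treats Boos's two other theorems. Section 3 lists some consequences.

## 2. Main Results

Write $\|g\|_\infty=\sup_x|g(x)|$, $\|g\|_1=\int|g(x)|\,dx$, $m_j=\int|y|^j\,dK(y)$ and $\ell_n=(\log n)/n$. The numbers $a_n\ge0$ and $b_n>0$ may be random. Our conditions are as follows.

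**(S)** $X_1,X_2,\dots$ are independent with common distribution function $F$.

**(L)** $|F(x)-F(y)|\le L|x-y|$ for all real $x,y$.

**(M)** $m_1<\infty$.

Every compactly supported $K$ satisfies (M). Since $K((x-X_i)/b_n)=\int I(X_i\le x-b_ny)\,dK(y)$, we have the standard identity (cf. Winter 1979)

$$\hat F_n(x)-F_n(x)=\int\big[F_n(x-b_ny)-F_n(x)\big]\,dK(y). \tag{2.1}$$

**THEOREM 1.** *Assume (S), (L) and (M). Then wp1, for all large $n$ and simultaneously for all values of the bandwidth,*

$$\|\hat F_n-F_n\|_\infty\le 15Lm_1b_n+4\ell_n. \tag{2.2}$$

*In particular, (1.2) holds wp1 if $a_nb_n\to0$ and $nb_n/\log n\to\infty$ wp1.*

**PROOF.** For $n\ge3$ put $k=\lceil3\log n\rceil\le4\log n$ and $h=k/(15Ln)$. Call $k+1$ of the observations $X_1,\dots,X_n$ a *cluster* if they all lie within $h$ of the one with the smallest index. Conditioning on that one shows that $k+1$ specified observations form a cluster with probability at most $(2Lh)^k$. Since $k^k/k!\le e^k$ and $2e^2<15$,

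$$P(\text{there is a cluster})\le\binom n{k+1}(2Lh)^k\le n\,\frac{(2k/15)^k}{k!}\le ne^{-k}\le n^{-2}.$$

By the Borel–Cantelli lemma, wp1 there is no cluster for all large $n$. For such $n$, every interval of length $h$ holds at most $k$ observations. An interval of length $|t|$ is covered by at most $|t|/h+1$ of these intervals, so

$$|F_n(x+t)-F_n(x)|\le\Big(\frac{|t|}h+1\Big)\frac kn\le15L|t|+4\ell_n\qquad\text{for all }x,t. \tag{2.3}$$

Inserting this in (2.1), with $t=-b_ny$, gives (2.2). Finally, $a_n$ times the right side of (2.2) equals $a_nb_n[15Lm_1+4\log n/(nb_n)]$, which tends to $0$ under the stated conditions. ∎

**REMARKS.** (i) Clusters are defined without reference to $b_n$, so a random bandwidth needs no separate argument.

(ii) By (2.2), the conditions $a_nb_n\to0$ and $a_n\ell_n\to0$ wp1 are enough for (1.2). If both sequences are merely bounded wp1, then so is $a_n\|\hat F_n-F_n\|_\infty$.

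(iii) Conditions (S) and (L) were used only for the bound $(2Lh)^k$. Successive conditioning gives the same bound whenever each $X_i$ has a conditional density, given $X_1,\dots,X_{i-1}$, that is at most $L$. Theorem 1 therefore holds with this assumption in place of (S) and (L).

This completes the proof of the main theorem. Boos's Theorem 2 asserts that $a_nb_n\to0$ may be replaced by $a_nb_n^2\to0$ when $F$ has bounded first and second derivatives and $K$ is compactly supported with mean zero. For unrestricted $a_n$ this is false.

**EXAMPLE.** Let $F$ be standard normal and $K$ uniform on $[-1,1]$, and take $a_n=n$ and $b_n=n^{-2/3}$. Then $a_nb_n^2\to0$ and $nb_n/\log n\to\infty$. But $\hat F_n$ is continuous and $F_n$ has a jump of at least $1/n$, so $a_n\|\hat F_n-F_n\|_\infty\ge\frac12$ for every $n$.

The next theorem supplies the missing condition. It depends on cancellation in (2.1), so here we use the classical grid argument of Bahadur (1966) and claim no new method.

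**THEOREM 2.** *Assume (S) and (L). Let $F$ be twice differentiable with $\|F''\|_\infty<\infty$, and let $m_2<\infty$ and $\int y\,dK(y)=0$. Then wp1, for all large $n$ and all values of the bandwidth,*

$$\|\hat F_n-F_n\|_\infty\le\tfrac12\|F''\|_\infty m_2b_n^2+(8Lm_1b_n\ell_n)^{1/2}+10\ell_n. \tag{2.4}$$

*In particular, (1.2) holds wp1 if $a_nb_n^2\to0$, $nb_n/\log n\to\infty$ and $a_n(b_n\ell_n)^{1/2}\to0$ wp1.*

**PROOF.** Let $n\ge3$. Bernstein's inequality states that a binomial$(n,p)$ variable $B$ satisfies

$$P(|B-np|>s)\le2\exp\{-s^2/(2np+2s/3)\},\qquad s>0.$$

For $s=(8np\log n)^{1/2}+4\log n$, the right side is at most $2n^{-4}$.

Divide the line into $n$ intervals of probability $1/n$, and call a union of consecutive ones a block. There are at most $n^2$ nonempty blocks. By the Borel–Cantelli lemma, wp1 for all large $n$, the empirical frequency of every block differs from its probability $p$ by at most $(8p\ell_n)^{1/2}+4\ell_n$.

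An arbitrary interval of probability $p$ lies between two blocks, the inner one possibly empty, whose probabilities differ by at most $2/n\le2\ell_n$. Its empirical frequency therefore differs from $p$ by at most

$$\{8(p+2\ell_n)\ell_n\}^{1/2}+6\ell_n\le(8p\ell_n)^{1/2}+10\ell_n.$$

With (L) and Taylor's theorem, this gives, for all $x$ and $t$,

$$|F_n(x+t)-F_n(x)-tF'(x)|\le\tfrac12\|F''\|_\infty t^2+(8L|t|\ell_n)^{1/2}+10\ell_n.$$

Put $t=-b_ny$ and use (2.1). The linear term integrates to zero, and $\int|y|^{1/2}dK(y)\le m_1^{1/2}$, so (2.4) follows. For the last assertion, note that $nb_n/\log n\to\infty$ implies $\ell_n=o((b_n\ell_n)^{1/2})$. ∎

Since $a_n(b_n\ell_n)^{1/2}=(a_nb_n^2)^{1/4}(a_n\ell_n^{2/3})^{3/4}$, the added condition follows from $a_nb_n^2\to0$ whenever $a_n=O((n/\log n)^{2/3})$. Boos's statement is thus correct in that range, which includes his principal case $a_n=n^{1/2}$.

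For completeness we record his $L_1$ result, which is deterministic.

**THEOREM 3 (Boos).** *Under (M), $\|\hat F_n-F_n\|_1\le m_1b_n$. Hence $a_n\|\hat F_n-F_n\|_1\to0$ wp1 if $a_nb_n\to0$ wp1.*

**PROOF.** The difference $\hat F_n-F_n$ is the average of the functions $K((x-X_i)/b_n)-I(X_i\le x)$. Each has $L_1$ norm $b_n\int|K(u)-I(u\ge0)|\,du=m_1b_n$. ∎

## 3. Applications

The first two applications are Boos's. By (2.2), they require neither a compactly supported kernel nor a lower bound on the bandwidth.

**A) The Chung–Smirnov property.** Assume (S), (L) and (M). Chung (1949) showed that, for continuous $F$,

$$\limsup_{n\to\infty}\,(2n/\log\log n)^{1/2}\|F_n-F\|_\infty=1\quad\text{wp1}.$$

If $b_n=o((n^{-1}\log\log n)^{1/2})$ wp1, then (2.2) transfers this law to $\hat F_n$. Results of this kind are due to Winter (1979).

**B) Statistical functionals.** Assume (S), (L) and (M), and let $n^{1/2}b_n\to0$ wp1. If $|T(G)-T(H)|\le C\|G-H\|_\infty$ for all distribution functions $G$ and $H$, then $n^{1/2}[T(\hat F_n)-T(F_n)]\to0$ wp1. Any limit law of $n^{1/2}[T(F_n)-T(F)]$ is therefore shared by $n^{1/2}[T(\hat F_n)-T(F)]$.

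**C) Time series.** Let $X_i=g_i(X_1,\dots,X_{i-1})+\varepsilon_i$, where the $g_i$ are measurable and the $\varepsilon_i$ are independent with densities at most $L$. Under (M), Remark (iii) gives (2.2) without any stationarity or mixing assumption. Wu (2006) also works with a bounded conditional density. He uses martingale inequalities to obtain finer bounds on the increments of $F_n-F$ for stationary short-range dependent processes.

## REFERENCES

Bahadur, R. R. (1966), "A Note on Quantiles in Large Samples," *Annals of Mathematical Statistics*, 37, 577–580.

Boos, D. D., "Rates of Convergence for the Distance Between Distribution Function Estimators," Institute of Statistics Mimeo Series No. 1390. (All statements about Boos's theorems refer to this version.)

Chung, K. L. (1949), "An Estimate Concerning the Kolmogoroff Limit Distribution," *Transactions of the American Mathematical Society*, 67, 36–50.

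Fernholz, L. T. (1991), "Almost Sure Convergence of Smoothed Empirical Distribution Functions," *Scandinavian Journal of Statistics*, 18, 255–262.

Giné, E., and Nickl, R. (2009), "An Exponential Inequality for the Distribution Function of the Kernel Density Estimator, with Applications to Adaptive Estimation," *Probability Theory and Related Fields*, 143, 569–596.

Glaz, J., Naus, J., and Wallenstein, S. (2001), *Scan Statistics*, New York: Springer.

Mason, D. M., Shorack, G. R., and Wellner, J. A. (1983), "Strong Limit Theorems for Oscillation Moduli of the Uniform Empirical Process," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 65, 83–97.

Mason, D. M., and Swanepoel, J. W. H. (2013), "Uniform in Bandwidth Limit Laws for Kernel Distribution Function Estimators," *IMS Collections*, 9, 241–253.

Mitzenmacher, M., and Upfal, E. (2005), *Probability and Computing*, Cambridge: Cambridge University Press.

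Portier, F. (2026), "A Uniform Relative Deviation Inequality for VC-Subgraph Classes," arXiv:2607.11719.

Sen, P. K., and Ghosh, M. (1971), "On Bounded Length Sequential Confidence Intervals Based on One-Sample Rank Order Statistics," *Annals of Mathematical Statistics*, 42, 189–203.

Serfling, R. J. (1981), "Properties and Applications of Metrics on Nonparametric Density Estimators," Technical Report No. 324, Department of Mathematical Sciences, The Johns Hopkins University.

Stute, W. (1982), "The Oscillation Behavior of Empirical Processes," *Annals of Probability*, 10, 86–107.

Winter, B. B. (1979), "Convergence Rate of Perturbed Empirical Distribution Functions," *Journal of Applied Probability*, 16, 163–173.

Wu, W. B. (2006), "Oscillations of Empirical Distribution Functions under Dependence," *IMS Lecture Notes–Monograph Series*, 51, 53–61.

Zieliński, R. (2007), "Kernel Estimators and the Dvoretzky–Kiefer–Wolfowitz Inequality," *Applicationes Mathematicae*, 34, 401–404.
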